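# THE $n^{1/3}$ THRESHOLD FOR DISCRETISATION OF RANDOM SEMI-INFINITE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Yang, Teo and Wu observed that the average number of semi-definite programs which their discretisation algorithm solves on random semi-infinite eigenvalue problems does not depend on the matrix size $n$. We examine how far this extends when the constraints are built from $d$ independent Wigner matrices. If $d=o(n^{1/3})$, every subproblem reduces asymptotically to a Euclidean projection. For a fixed constraint family, a fixed finite grid and exact solutions, the whole run has a limit law. For Gaussian data whose constraint cone has statistical dimension $\delta$, with $n^{1/3}\ll\delta\ll n^2$, we prove a lower bound: every rule that selects one point per step from the observed constraint values needs $\Omega((\delta^3/n)^{2/15})$ exactly solved subproblems to reach a fixed relative accuracy. In a Gaussian example with $d=o(n^2)$, this number is bounded in probability if and only if $d=O(n^{1/3})$. Above that threshold, one suitably inexact solution reduces it to two.

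## 1. Introduction

Write $S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\operatorname{tr}AB$, Frobenius norm $\|\cdot\|$ and operator norm $\|\cdot\|_{op}$. The eigenvalues of $M\in S^n$ are $\lambda_1(M)\ge\dots\ge\lambda_n(M)$. Put $\mathscr D=\{X\succeq0:\operatorname{tr}X=1\}$.

Our subject is the combined semi-infinite and semi-definite program
$$v^*=\max A_0\bullet X\quad\text{s.t.}\quad A(t)\bullet X\ge0\ \ (t\in T),\qquad X\in\mathscr D, \tag{P}$$
where $T$ is compact. It arises in [10, Section 4.2] as the dual of minimising the largest eigenvalue of $A_0+\int_Tu(t)A(t)\,dt$ over $u\ge0$. We take
$$A(t)=\sum_{j=1}^d\varphi_j(t)G_j ,$$
where $\varphi:T\to\mathbb R^d$ is continuous and deterministic, and $A_0,G_1,\dots,G_d$ are independent *Wigner matrices* of the same law. We allow two kinds.

- The entries on and above the diagonal are independent copies of $\xi/\sqrt n$, for a fixed symmetric sub-Gaussian variable $\xi$ of variance one.
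- The matrix is $\sqrt{2/n}$ times a standard Gaussian vector of $S^n$. This is the Gaussian orthogonal ensemble (GOE).

Let $K_T$ be the closed convex cone generated by $\varphi(T)$. Its *statistical dimension* [3] is $\delta=\mathbb E|\Pi_{K_T}\gamma|^2\le d$, where $\Pi$ denotes Euclidean projection and $\gamma$ is a standard Gaussian vector. Three cases should be kept in mind.

EXAMPLE 1.1. Let $T=[1,3]$ and $\varphi(t)=(1,t,\dots,t^6)$. Reading the random numbers of [10] as independent and uniform, and dividing by $\sqrt{3n}$, we obtain the test problems of [10, Table 2]. The average number of subproblems reported there lies between 4.1 and 4.4 for $10\le n\le100$, and the authors conclude that it is independent of $n$.

EXAMPLE 1.2. Let the $\varphi_j$ be the Lagrange polynomials of $d$ points of an interval. Then $A(t)$ has degree at most $d-1$. As $K_T$ contains an orthant, $d/2\le\delta\le d$.

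EXAMPLE 1.3. Let $T$ be the unit sphere of $\mathbb R^d$, let $\varphi(t)=t$, and use a finite $1/n$-net of $T$ as the grid. Here $\delta=d$. By interpolation, the same cone and the same grid constraints occur on an interval, with polynomials $\varphi_j$ of very high degree.

We show that the behaviour of (P) changes when $d$ and $\delta$ pass $n^{1/3}$. Put
$$r=(\delta^3/n)^{1/5}.$$

(1) If $d=o(n^{1/3})$, then with high probability all subproblems have rank-one solutions, and their constraint values are asymptotically projections of a single random vector (Theorem 3.1). For fixed $\varphi$, a fixed finite grid and exact solutions, the average number of subproblems converges as $n\to\infty$ (Theorem 3.2). This is an asymptotic form of the observation in [10].

(2) For GOE data with $n^{1/3}\ll\delta\ll n^2$, we find $2-v^*$ to leading order (Theorem 4.1). Consider any rule that sees the unselected constraints only through their values at its iterates. To close a fixed fraction of the gap $\lambda_1(A_0)-v^*$, it needs iterates whose ranks add up to $\Omega(r)$. With exact solutions it needs $\Omega(r^{2/3})$ subproblems (Corollary 4.1).

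(3) In Example 1.3 with GOE data and $d=o(n^2)$, the threshold is attained. With exact solutions, adding the most violated constraint takes $O_P(1+r)$ subproblems. If $r\to\infty$, a single inexact iterate of rank $O(r)$ suffices, so the bound on the sum of the ranks is sharp (Theorem 4.3).

The theorems of [10] and its sequel [9] concern accumulation points. The quantitative results known to us, such as the error bounds of Still [17] and the slow example of Turan, Jäschke and Kannan [19], are deterministic. We know of no earlier limit law or lower bound for the number of subproblems on these random data.

The closest work concerns ranks. Pataki [12] showed that unconstrained minimisation of the largest eigenvalue forces a multiple eigenvalue at extreme solutions once there are $n$ parameters. In our Gaussian model this happens as soon as their number is much larger than $n^{1/3}$. Exactness of relaxations of random quadratic programs with few constraints is proved in [4, 21], and ranks of random semi-definite programs are studied in [2, 22]. Our rank statements are by-products of the analysis of the algorithm. The practical benefit of inexact, well-centred solutions is known in column generation [7], and (3) gives a polynomial separation of this kind.

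Section 2 describes the algorithms and collects known tools. Section 3 treats the range below the threshold, and Section 4 proves the lower bounds.

## 2. Discretisation algorithms and random matrices

All limits are taken as $n\to\infty$. Unless they are declared fixed, $d$, $T$ and $\varphi$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one, and $O_P,o_P$ denote orders in probability. We abbreviate $\lambda_i=\lambda_i(A_0)$ and put
$$G(y)=\sum_jy_jG_j,\qquad g(X)=(G_j\bullet X)_{j=1}^d .$$
Thus $A(t)\bullet X=\varphi(t)\cdot g(X)$. For a closed convex cone $K\subseteq\mathbb R^d$ with dual cone $K^*$, the minimax theorem gives
$$v(K):=\max\{A_0\bullet X:X\in\mathscr D,\ g(X)\in K^*\}=\inf_{y\in K}\lambda_1(A_0+G(y)). \tag{2.1}$$
In particular, $v^*=v(K_T)$.

DISCRETISATION ALGORITHM. Fix a countable set $\Omega\subseteq T$ and a set $E_1\subseteq\Omega$ of at most three points. Set $k=1$.

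Step 1. Let $K_k$ be the cone generated by $\varphi(E_k)$, and let $v_k=v(K_k)$. Find a feasible solution $X_k$ of the maximisation problem (2.1) for $K_k$. Stop if there is none.

Step 2. Evaluate $g(X_k)$, and hence the function $t\mapsto A(t)\bullet X_k$.

Step 3. Either stop, or choose $t_k\in\Omega\setminus E_k$, set $E_{k+1}=E_k\cup\{t_k\}$, increase $k$ by one and return to Step 1.

Each choice may be any measurable function of $A_0$, the matrices $A(t)$ with $t\in E_k$, the vectors $g(X_i)$ evaluated so far, and independent random numbers. The algorithm is *exact* if each $X_k$ is optimal. For fixed $0<\eta<1$, let
$$N_\eta=\min\{k:v_k-v^*\le\eta(\lambda_1-v^*)\},$$
with $N_\eta=\infty$ if there is no such $k$.

REMARK 2.1. We speak of a *comparison rule* if Step 3 depends only on the signs of $A(t)\bullet X_i$ and $A(t)\bullet X_i-A(t')\bullet X_i$, for $t,t'\in\Omega$ and $i\le k$. The rule of [10] starts from three points and takes the most violated point of a dyadic grid that is gradually refined. With ties broken in a fixed order, it is a comparison rule.

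We use the following facts about a Wigner matrix.

**(F1)** The quantities $n^{2/3}(\lambda_1-2)$, $n^{2/3}(\lambda_1-\lambda_2)$ and $n^{-2/3}(\lambda_1-\lambda_2)^{-1}$ are $O_P(1)$. Indeed, the two largest rescaled eigenvalues converge jointly to almost surely distinct limits [16, 14].

**(F2)** The semicircle law on $[-2,2]$ holds. By rigidity and delocalisation [6], w.h.p. $\#\{i:\lambda_i\ge2-u\}\le C(nu^{3/2}+n^{1/10})$ for all $u\ge0$, and all coordinates of the unit eigenvectors are $o(1)$.

**(F3)** For the GOE, if $k\to\infty$ and $k=o(n)$, then $\lambda_k=2-(1+o_P(1))(3\pi k/(2n))^{2/3}$. See [11] and [6].

We also use Gaussian concentration, the Hanson–Wright inequality and Talagrand's comparison inequality for sub-Gaussian processes [20]. The Sudakov–Fernique inequality is used for processes with equal means [1, Theorem 2.2.3]. Finally we need Gordon's inequality [8], in the form given in [18].

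**(F4)** Let $\mathscr U,\mathscr V$ be compact, let $\psi$ be continuous, and let the matrix $\Gamma$ and the vectors $\gamma,\gamma'$ have independent standard Gaussian entries. For every real $c$,
$$\mathbb P\Big(\min_{u\in\mathscr U}\max_{w\in\mathscr V}\,[w^T\Gamma u+\psi(u,w)]<c\Big)\le2\,\mathbb P\Big(\min_{u\in\mathscr U}\max_{w\in\mathscr V}\,[|u|\gamma'\cdot w+|w|\gamma\cdot u+\psi(u,w)]\le c\Big).$$

LEMMA 2.1. *Let $z$ and $\Delta>0$ be random, with $\Delta=o_P(1)$, $1/\Delta=O_P(n^{2/3})$ and $z-2=O_P(\Delta)$. Then*
$$\frac1n\sum_{i=1}^n\frac1{\max(z-\lambda_i,\Delta)}=1+o_P(1).$$

PROOF. Fix $\kappa>0$. By the semicircle law, the eigenvalues below $2-\kappa$ contribute
$$\int_{-2}^{2-\kappa}\frac{\sqrt{4-x^2}}{2\pi(2-x)}\,dx+o_P(1),$$
and the integral tends to 1 as $\kappa\to0$. Group the other eigenvalues according to the interval $[u,2u)$, $u=2^j\Delta\le2\kappa$, that contains the denominator. By (F2), a group has $O_P(nu^{3/2}+n^{1/10})$ members, uniformly in $j$ and $\kappa$. Together the groups contribute $O_P(\sqrt\kappa+n^{-9/10}/\Delta)$. Let $n\to\infty$ and then $\kappa\to0$. ∎

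## 3. Analysis below the threshold

Let $e$ be a unit eigenvector of $A_0$ for $\lambda_1$, and put
$$g_0=g(ee^T),\qquad h(y)=\lambda_1(A_0+G(y))-\lambda_1 .$$
The function $h$ is convex and $h(0)=0$. Since $e$ is independent of the $G_j$, we have $|g_0|^2=O_P(d/n)$.

LEMMA 3.1. *Suppose that $d/n\ll\rho^2\ll n^{-2/3}$. There is $\zeta=o_P(1)$ such that w.h.p.*
$$\big|h(y)-y\cdot g_0-|y|^2\big|\le\zeta|y|^2\quad\text{and}\quad\lambda_2(A_0+G(y))\le(\lambda_1+\lambda_2)/2\qquad\text{for all }|y|\le\rho .$$

PROOF. Let $Q$ be the inverse of $\lambda_1I-A_0$ on $e^\perp$, with $Qe=0$. By (F1), $\|Q\|_{op}=O_P(n^{2/3})$. Lemma 2.1 with $z=\lambda_1$ and $\Delta=\lambda_1-\lambda_2$ gives $\operatorname{tr}Q=(1+o_P(1))n$. We first prove two estimates, conditioning on $A_0$.

For a unit vector $y$, the vector $G(y)e$ has covariance $n^{-1}(I+ee^T-\epsilon\operatorname{diag}(e_i^2))$, where $\epsilon=0$ for the GOE and $\epsilon=1$ otherwise. So $|Q^{1/2}G(y)e|^2$ has conditional mean $1+o_P(1)$. It is a quadratic form in the independent sub-Gaussian entries of $\sqrt nG(y)$. The matrix of this form has operator norm at most $2\|Q\|_{op}/n$ and squared Frobenius norm at most $4\|Q\|_{op}\operatorname{tr}Q/n^2$. Both bounds are $O_P(n^{-1/3})=o_P(1/d)$. The Hanson–Wright inequality and a union bound over a $1/4$-net of at most $9^d$ unit vectors give
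$$\sup_{|y|=1}\big||Q^{1/2}G(y)e|^2-1\big|=o_P(1). \tag{3.1}$$

Next consider the process $\sqrt n\,x^TG(y)x$, with $|y|\le1$ and $x$ in the image of the unit ball under $Q^{1/2}$. Its increments have sub-Gaussian norm at most $C(\|Q\|_{op}|y-y'|+\|Q\|_{op}^{1/2}|x-x'|)$. By Talagrand's comparison inequality, its expected supremum is at most $C'(\|Q\|_{op}\sqrt d+(\|Q\|_{op}\operatorname{tr}Q)^{1/2})$. Hence
$$\sup_{|y|=1}\|Q^{1/2}G(y)Q^{1/2}\|_{op}=O_P(n^{1/3}). \tag{3.2}$$

Write a unit vector as $x=\alpha e+Q^{1/2}w$, with $w\perp e$ and $\alpha^2=1-w^TQw$. For $|y|\le\rho$,
$$x^T(A_0+G(y))x-\lambda_1=\alpha^2y\cdot g_0+2\alpha\,w\cdot Q^{1/2}G(y)e-(1+o_P(1))|w|^2 . \tag{3.3}$$
The error is uniform, by (3.2) and $\rho n^{1/3}\to0$. Moreover,
$$|(1-\alpha^2)y\cdot g_0|\le\|Q\|_{op}\,\rho\,|g_0||w|^2=o_P(1)|w|^2 .$$
Maximising over $w$ and using (3.1) gives the upper bound for $h$. The choice $w=Q^{1/2}G(y)e$, for which we may take $\alpha=1-o_P(1)$, gives the lower bound.

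If $x\perp e$, then $\alpha=0$ and $|w|^2\ge\lambda_1-\lambda_2$. The bound on the second eigenvalue therefore follows from (3.3) and the Courant–Fischer formula. ∎

THEOREM 3.1. *Suppose that $d=o(n^{1/3})$. The following hold w.h.p., simultaneously and with uniform errors, for all closed convex cones $K\subseteq\mathbb R^d$. Put $y_K=\frac12\Pi_K(-g_0)$.*

(i) *We have $v(K)=\lambda_1-|y_K|^2+o_P(d/n)$. The infimum in (2.1) is attained, and each minimiser $y_*$ satisfies $|y_*-y_K|^2=o_P(d/n)$.*

(ii) *The maximiser in (2.1) is unique and has rank one.*

(iii) *If $X$ is feasible and $A_0\bullet X\ge v(K)-\varepsilon$, where $0\le\varepsilon\le d/n$, then $|g(X)-\Pi_{K^*}g_0|^2\le4\varepsilon+o_P(d/n)$.*

PROOF. Choose $\rho$ as in Lemma 3.1. W.h.p. $\zeta\le1/4$ and $|g_0|\le\rho/4$. Then $h(y)>0$ for $2|g_0|<|y|\le\rho$, and by convexity for all $|y|>2|g_0|$. So minimisers exist and have norm at most $2|g_0|$. On that ball, $h$ is within $4\zeta|g_0|^2$ of $q(y)=y\cdot g_0+|y|^2$. Since $q(y_K)=-|y_K|^2$ and $q(y)\ge q(y_K)+|y-y_K|^2$ on $K$, we obtain (i).

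For an optimal $X$,
$$v(K)=A_0\bullet X\le(A_0+G(y_*))\bullet X\le v(K).$$
Thus $y_*\cdot g(X)=0$, and the range of $X$ lies in the top eigenspace of $A_0+G(y_*)$. Since $\lambda_1-v(K)=o_P(n^{-2/3})$, Lemma 3.1 and (F1) show that this eigenspace is a line. This proves (ii).

For (iii), put $p=g(X)-g_0$. For $|y|\le\rho$,
$$A_0\bullet X-\lambda_1\le h(y)-y\cdot g(X)\le(1+\zeta)|y|^2-y\cdot p .$$
The left side is at least $-O_P(d/n)$. The choice $y=\rho p/|p|$ therefore excludes $|p|\ge2\rho$. The choice $y=p/2$ and part (i) then give $|p|^2\le4|y_K|^2+4\varepsilon+o_P(d/n)$. By Moreau's decomposition, $\Pi_{K^*}g_0=g_0+2y_K$. As $g(X)\in K^*$, we have $|g(X)-\Pi_{K^*}g_0|^2\le|p|^2-4|y_K|^2$, which completes the proof. ∎

THEOREM 3.2. *Fix $d$, $\varphi$, a finite set $\Omega$, the set $E_1$ and a comparison rule, and let the algorithm be exact. Then the finite sequence $(t_1,t_2,\dots)$ converges in distribution to the sequence that the same rule produces when $A(t)\bullet X_k$ is replaced by $\varphi(t)\cdot\Pi_{K_k^*}\gamma$. In particular, the expected number of subproblems has a limit, which does not depend on the law of the entries.*

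PROOF. By delocalisation and Lindeberg's theorem, applied conditionally on $A_0$, the vector $\gamma_n=\sqrt{n/2}\,g_0$ converges in distribution to $\gamma$.

Only finitely many polyhedral cones $K$ can occur. The rule uses the signs of finitely many linear forms $\ell$ at the vectors $g(X_k)$. For $x\in\mathbb R^d$, let $F=F(K,x)$ be the face of $K$ that has $\Pi_K(-x)$ in its relative interior. Then $\Pi_{K^*}x$ is the orthogonal projection of $x$ onto $F^\perp$. Hence there is an open set $\mathscr O$ of full measure with two properties. Every $F(K,\cdot)$ is locally constant on $\mathscr O$, and for $x\in\mathscr O$ each $\ell$ either vanishes on $F^\perp$ or is nonzero at $\Pi_{K^*}x$.

Suppose that $\gamma_n$ lies in a fixed compact subset of $\mathscr O$, and let $X$ be optimal for $K$. By Theorem 3.1(i), w.h.p. $y_*$ is so close to $y_K$ that every face containing $y_*$ contains $F$. Since $g(X)\in K^*$ and $y_*\cdot g(X)=0$, it follows that $g(X)\in F^\perp$.

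The forms that vanish on $F^\perp$ therefore vanish at both $g(X)$ and $\Pi_{K^*}\gamma_n$. By Theorem 3.1(iii), the other forms have the same sign at these two points. So the run coincides with the limiting run driven by $\gamma_n$.

The compact subset can be chosen to contain $\gamma_n$ with limiting probability arbitrarily close to one, and the limiting run is locally constant on $\mathscr O$. This proves convergence in distribution. The expectations converge because there are at most $|\Omega|+1$ subproblems. ∎

REMARK 3.1. A tolerance $\varepsilon$ with $n\varepsilon\to\infty$ allows much longer runs. Let $\varphi(t)=(1,t,\dots,t^q)$ with fixed $q\ge2$. For all $|p|\le n^{-1/2}$, the minimax theorem, Lemma 3.1 and convexity give
$$\max\{A_0\bullet X:X\in\mathscr D,\ g(X)=p\}=\lambda_1+\inf_y\,(h(y)-y\cdot p)\ge\lambda_1-O_P(1/n).$$
Given $t'\in\Omega\setminus E_k$, choose $p$ so that $\varphi(t)\cdot p$ is a quadratic that is negative at $t'$ and positive on the rest of $\Omega$. The corresponding $X$ is feasible, and w.h.p. it is within $\varepsilon$ of the dual bound $\lambda_1$. A run that continues until no grid point is violated can thus be made to add every point of $\Omega$. In the scaling of [10], this applies to tolerances much larger than $n^{-1/2}$.

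## 4. Lower bounds above the threshold

Throughout this section the matrices are GOE.

**4.1. The optimal value** Assume that $n^{1/3}\ll\delta\ll n^2$, and put
$$\tau=\frac\delta n,\qquad s=\Big(\frac{15\pi\delta}{4n^2}\Big)^{2/5}.$$
Then $n^{-2/3}\ll s\ll1$ and $1\ll r\ll n$. Also
$$s=(15\pi/4)^{2/5}(r/n)^{2/3},\qquad \tau/s=(15\pi/4)^{-2/5}\,r .$$
Since $|\Pi_{K_T}\gamma|$ is 1-Lipschitz in $\gamma$, it equals $\sqrt\delta+O_P(1)$.

Let $H$ be the positive part of $A_0-(2-s)I$, and let $\nu(u)=\#\{i:\lambda_i>2-us\}$. By (F3), $\nu(u)/(ns^{3/2})\to2u^{3/2}/(3\pi)$ in probability for fixed $u>0$. By (F1), $\nu(u)=0$ w.h.p. for fixed $u<0$. Now $\nu$ is monotone, $\operatorname{tr}H=s\int_{-\infty}^1\nu(u)\,du$ and $\|H\|^2=2s^2\int_{-\infty}^1(1-u)\nu(u)\,du$. Hence
$$\operatorname{tr}H=(1+o_P(1))\tau,\qquad\|H\|^2=(\tfrac47+o_P(1))\tau s,\qquad\|H\|_{op}=(1+o_P(1))s. \tag{4.1}$$
The matrix $\hat X=H/\operatorname{tr}H\in\mathscr D$ therefore has rank $O(r)$ w.h.p., and
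$$A_0\bullet\hat X=2-(\tfrac37+o_P(1))s,\qquad\|\hat X\|^2=(\tfrac47+o_P(1))s/\tau . \tag{4.2}$$

LEMMA 4.1. *Put $\gamma=-\sqrt{n/2}\,g(H)/\|H\|$. Let $a$ be a unit vector, determined by $A_0$ and $\gamma$, with $a\cdot\gamma=(1+o_P(1))\sqrt\delta$. Then*
$$\inf_{\rho\ge0}\lambda_1(A_0+\rho G(a))\le2-\tfrac57s+o_P(s).$$

PROOF. Condition on $A_0$, noting that $H\ne0$ w.h.p. Then $\gamma$ is standard Gaussian and independent of the components of the $G_j$ orthogonal to $H$. Resampling the component of $G(a)$ along $H$ gives a GOE matrix $W$, independent of $A_0$, such that
$$G(a)=W-(1+o_P(1))\sqrt{2\tau}\,H/\|H\| .$$
Take $\rho=\|H\|/\sqrt{2\tau}$, so that $\rho^2=(\frac27+o_P(1))s$. Up to $o_P(s)$ in operator norm, $A_0+\rho G(a)$ equals $M+\rho W$, where $M=A_0-H$ has eigenvalues $\min(\lambda_i,2-s)$.

Fix $\alpha>0$ and put $z=2-s+\alpha s$. For unit vectors, $\mathbb E(x^TWx-x'^TWx')^2\le4|x-x'|^2/n$. The Sudakov–Fernique inequality and completion of the square give
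$$\mathbb E_W\lambda_1(M+\rho W)\le\mathbb E\max_{|x|=1}\Big(x^TMx+\frac{2\rho}{\sqrt n}\gamma'\cdot x\Big)\le z+\frac{\rho^2}n\operatorname{tr}(zI-M)^{-1},$$
where $\gamma'$ is standard Gaussian in $\mathbb R^n$. By Lemma 2.1 with $\Delta=\alpha s$, the right side is $2-\frac57s+\alpha s+o_P(s)$. The conditional fluctuation of $\lambda_1(M+\rho W)$ is $O_P(\rho/\sqrt n)=o_P(s)$. Let $\alpha\to0$. ∎

THEOREM 4.1. *For GOE data with $n^{1/3}\ll\delta\ll n^2$,*
$$v^*=2-\Big(\frac57+o_P(1)\Big)\Big(\frac{15\pi\delta}{4n^2}\Big)^{2/5}.$$
*Moreover, w.h.p. every optimal solution of (P) has rank at least $r/22$, and*
$$\lambda_1(A_0+G(y))>\lambda_1\quad\text{for all }y\in K_T\text{ with }|y|\ge2\sqrt s. \tag{4.3}$$

PROOF. The upper bound for $v^*$ is Lemma 4.1 with $a=\Pi_{K_T}\gamma/|\Pi_{K_T}\gamma|$.

For the lower bound we apply (F4) conditionally on $A_0$. It replaces $(A_0+G(y))\bullet X$ by
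$$(A_0+|y|W)\bullet X-\sqrt{2/n}\,\|X\|\,\gamma\cdot y, \tag{4.4}$$
with a new GOE matrix $W$ and a new Gaussian vector $\gamma$. Put $b=\sqrt{2/n}\,|\Pi_{K_T}\gamma|=(1+o_P(1))\sqrt{2\tau}$. For $y\in K_T$ with $|y|=\rho$, the maximum of (4.4) over $\mathscr D$ is at least
$$\Psi(\rho):=\max_{X\in\mathscr D}\big[(A_0+\rho W)\bullet X-\rho b\|X\|\big].$$
In turn, $\Psi(\rho)\ge\Phi(\rho)-\rho^2$, where
$$\Phi(\rho):=\max_{X\in\mathscr D}\big[(A_0+\rho W)\bullet X-b^2\|X\|^2/4\big].$$

Fix $u\in\mathbb R$. Then $A_0+u\sqrt s\,W=\beta A'$, where $A'$ is GOE and $\beta=\sqrt{1+u^2s}$. Define $H'$ and $\hat X'$ from $A'$ as above. We claim that
$$\Phi(u\sqrt s)=2+(u^2-\tfrac57)s+o_P(s). \tag{4.5}$$
The lower bound follows from (4.2) by taking $X=\hat X'$. For the upper bound, $A'\bullet X\le2-s+\|H'\|\|X\|$ gives $\Phi(u\sqrt s)\le\beta(2-s)+\beta^2\|H'\|^2/b^2$, and (4.1) applies.

As $\Phi$ is convex, (4.5) holds uniformly for $0\le u\le2$, by the convexity lemma of [13]. Thus (F4) gives
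$$\min\{\lambda_1(A_0+G(y)):y\in K_T,\ |y|\le2\sqrt s\}\ge2-\tfrac57s-o_P(s).$$
Taking $u=2$ and $X=\hat X'$ also gives, w.h.p.,
$$\Psi(2\sqrt s)\ge2+\big(4-\tfrac37-2\sqrt{8/7}-o_P(1)\big)s>2+s.$$
By (F4) and (F1), inequality (4.3) holds for $|y|=2\sqrt s$. By convexity it holds for all larger $|y|$. This also completes the lower bound for $v^*$.

Finally, let $\mathscr X=\{X\in\mathscr D:\|X\|^2\ge8s/\tau\}$. At $y=\sqrt s\,\Pi_{K_T}\gamma/|\Pi_{K_T}\gamma|$, the maximum of (4.4) over $\mathscr X$ is at most $2+s-4s+o_P(s)$. Applying (F4) to the negative of the objective, we obtain w.h.p.
$$\max_{X\in\mathscr X}\ \min_{y\in K_T,\,|y|\le\sqrt s}(A_0+G(y))\bullet X\le2-2s<v^* .$$
For a feasible $X$ the inner minimum equals $A_0\bullet X$. So no optimal $X$ lies in $\mathscr X$, and $\operatorname{rank}X\ge\|X\|^{-2}>\tau/(8s)>r/22$. ∎

In Example 1.2 with GOE data, the solution therefore has rank one w.h.p. for $d\ll n^{1/3}$, while its rank tends to infinity for $n^{1/3}\ll d\ll n^2$.

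**4.2. The number of subproblems** The next bound holds for arbitrary $d$, $T$ and $\varphi$. The selection of points can bias the selected matrices only within the span of the earlier iterates. A bias of rank $R$ cannot push the largest eigenvalue below the $(R+1)$th.

THEOREM 4.2. *Let the data be GOE, and let $R=R_n$ be integers with $R\to\infty$ and $R=o(n)$. For every algorithm of Section 2, w.h.p.*
$$v_{k+1}\ge2-38(R/n)^{2/3}\quad\text{for all $k$ such that }\sum_{i\le k}\operatorname{rank}X_i\le R .$$

PROOF. Put $m=R+3$, $\sigma=(R/n)^{2/3}$ and $\rho^2=22\sigma$.

*Removing the adaptivity.* We use the standard conditioning argument for adaptive queries to a Gaussian matrix (compare [15]). In orthonormal bases, the linear map $G:\mathbb R^d\to S^n$ has independent $N(0,2/n)$ entries, and $g$ is its adjoint.

At any moment, let $U$ be the span of the vectors $\varphi(t)$ whose matrices have been revealed. Let $V$ be the span of the iterates at which $g$ has been evaluated. Given the history, the block of $G$ from $U^\perp$ to $V^\perp$ still has independent $N(0,2/n)$ entries, and the other blocks are known. This follows by induction, since each query reveals at most one row or column of that block, in a basis determined by the history.

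Let $a_1,a_2,\dots$ be the Gram–Schmidt orthonormalisation of the vectors $\varphi(t)$, taken in their order of selection and omitting dependent ones. Let $V_i$ be the space $V$ at the moment when $a_i$ appears. With independent auxiliary GOE matrices $W_i'$, define
$$W_i=\Pi_{V_i^\perp}G(a_i)+\Pi_{V_i}W_i',$$
and set $W_i=W_i'$ if $a_i$ never appears. Conditionally on the preceding history and on $W_1',\dots,W_{i-1}'$, the matrix $W_i$ is GOE. Hence $A_0,W_1,\dots,W_m$ are independent GOE matrices, and $G(a_i)-W_i\in V_i$.

Write $W(c)=\sum_ic_iW_i$. If $\sum_{i\le k}\operatorname{rank}X_i\le R$, then $k\le R$, so the span of $K_{k+1}$ has a basis $a_1,\dots,a_l$ with $l\le m$. For $y=\sum_{i\le l}c_ia_i$, the difference $G(y)-W(c)$ lies in the span of $X_1,\dots,X_k$. Its rank is thus at most $R$, and Weyl's inequality gives
$$\lambda_1(A_0+G(y))\ge\lambda_{R+1}(A_0+W(c)). \tag{4.6}$$

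*A uniform eigenvalue bound.* Let $\mu_j(M)$ be the mean of the $j$ largest eigenvalues of $M$. This function is convex. It is $j^{-1/2}$-Lipschitz for the Frobenius norm and 1-Lipschitz for the operator norm. Also $\lambda_{R+1}\ge2\mu_{2R}-\mu_R$.

The conditional mean of $\mu_j(A_0+W(c))$ given $A_0$ has the form $f_j(|c|)$. Here $f_j$ is convex and even, and hence nondecreasing on $[0,\infty)$. For $j\in\{R,2R\}$ and $|c|\le\rho$, Gaussian concentration bounds the probability of a deviation larger than $\sigma/2$ by
$$2\exp\Big(-\frac{\sigma^2nR}{16\rho^2}\Big)\le2\exp(-Rn^{1/3}/352).$$
The ball $|c|\le\rho$ in $\mathbb R^m$ has an $n^{-2}$-net of at most $(3n^2)^m$ points. W.h.p. all $\|W_i\|_{op}\le3$, and then both the function and its mean are $3\sqrt m$-Lipschitz in $c$. A union bound shows that w.h.p.
$$|\mu_j(A_0+W(c))-f_j(|c|)|\le\sigma\qquad(|c|\le\rho,\ j=R,2R). \tag{4.7}$$

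By (F1) and (F3), the $2R$ largest eigenvalues of a GOE matrix lie in $[2-5\sigma,2+\sigma]$ w.h.p. Apply this to $A_0$ and to $(A_0+\rho W_1)/\sqrt{1+\rho^2}$. Together with (4.7), it gives
$$f_{2R}(0)\ge2-5\sigma,\qquad f_{2R}(\rho)\ge2+15\sigma,\qquad f_R(\rho)\le2+25\sigma .$$
Now $\lambda_{R+1}(A_0+W(c))\ge2f_{2R}(|c|)-f_R(|c|)-3\sigma$. This is at least $2-38\sigma$ for $|c|\le\rho$, and at least $2+2\sigma>\lambda_1$ for $|c|=\rho$.

The left side of (4.6) is convex in $c$ and equals $\lambda_1$ at $c=0$. Its infimum is therefore attained in $|c|\le\rho$, and (2.1) completes the proof. ∎

COROLLARY 4.1. *For each $0<\eta<1$ there is $c>0$ with the following property. For GOE data with $n^{1/3}\ll\delta\ll n^2$ and every algorithm of Section 2, w.h.p. either $N_\eta=\infty$ or*
$$\sum_{i<N_\eta}\operatorname{rank}X_i\ge c\,(\delta^3/n)^{1/5}.$$
*If the algorithm is exact, then $N_\eta\ge c\,(\delta^3/n)^{2/15}$ w.h.p.*

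PROOF. By Theorem 4.1 and (F1), accuracy $\eta$ requires $v_k\le2-\frac57(1-\eta)s+o_P(s)$. Since $s$ is a constant multiple of $(r/n)^{2/3}$, the first claim follows from Theorem 4.2 with $R=\lceil cr\rceil$ and $c$ small.

For a fixed finite $E\subseteq\Omega$, the feasible set does not depend on $A_0$. When it is nonempty, its support function is differentiable almost everywhere. So almost surely the optimal solution is unique, and hence extreme, for all of the countably many sets $E$. By [12], its rank $p$ satisfies $p(p+1)/2\le|E|+1$. As $|E_i|\le i+2$, an exact algorithm has $\sum_{i\le k}\operatorname{rank}X_i\le3k^{3/2}$. The second claim follows after decreasing $c$. ∎

**4.3. A problem on which the threshold is attained**

THEOREM 4.3. *Consider Example 1.3 with GOE data and $d=o(n^2)$, so that $r=(d^3/n)^{1/5}$. Start from $E_1=\emptyset$ and always add the most violated point of the net. Fix $0<\eta<1$.*

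(i) *If the algorithm is exact and $r\to0$, then $N_\eta=2$ w.h.p.*

(ii) *If the algorithm is exact, then $N_\eta=O_P(1+r)$, and $N_\eta\ge cr^{2/3}$ w.h.p. when $r\to\infty$. Thus $N_\eta$ is bounded in probability if and only if $d=O(n^{1/3})$.*

(iii) *If $r\to\infty$ and the inexact solution $X_1=\hat X$, of rank $O(r)$, is used, then $N_\eta=2$ w.h.p.*

PROOF. Put $g_k=g(X_k)$. If $g_k=0$, then $X_k$ is feasible for (P), and an exact run has reached $v^*$. Otherwise
$$\big|t_k+g_k/|g_k|\big|\le1/n. \tag{4.8}$$

(i) Here $g_1=g_0$, and $n|g_0|^2/2$ has the $\chi^2_d$ law. By Theorem 3.1(i) and (4.8), both $\lambda_1-v_2$ and $\lambda_1-v^*$ equal $(1+o_P(1))|g_0|^2/4$.

(iii) By (4.8), the vector $a=t_1$ satisfies the hypothesis of Lemma 4.1. That lemma and Theorem 4.1 give $v_2-v^*=o_P(s)$.

(ii) The lower bound is Corollary 4.1. For the upper bound, we show that $N_\eta\le k$ w.h.p. whenever $k/(1+r)\to\infty$. By passing to subsequences and using (i), it is enough to treat two cases.

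Case 1: $r\to\infty$. On the set $|x|=1$, $|y|=\sqrt s$, compare the process $x^T(A_0+G(y))x$ with $x^T(A_0+\sqrt sW)x+\sqrt{2/n}\,\gamma\cdot y$. The latter has the larger increments. The Sudakov–Fernique inequality and Gaussian concentration, both conditional on $A_0$, together with (F1) give
$$\max_{|y|=\sqrt s}\lambda_1(A_0+G(y))\le2+s+\sqrt{2\tau s}+o_P(s).$$
The left side is at least $A_0\bullet X_i+\sqrt s\,|g_i|$, and $A_0\bullet X_i\ge v^*\ge2-s$. As $s=o(\tau)$, w.h.p. $|g_i|\le2\sqrt\tau$ for all $i$.

We now average the iterates, as is done for orthogonal subgradients in [5]. For $i<j$ we have $t_i\cdot g_j\ge0$, so (4.8) gives $g_i\cdot g_j\le|g_i||g_j|/n$. The mean $\bar X$ of $X_1,\dots,X_k$ therefore satisfies
$$|g(\bar X)|^2\le4\tau(1/k+1/n),\qquad A_0\bullet\bar X\ge v_k .$$
By (4.3) there is a minimiser $y_*$ for $v^*$ with $|y_*|\le2\sqrt s$. Since $v^*\ge A_0\bullet\bar X+y_*\cdot g(\bar X)$, we obtain
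$$v_k-v^*\le4\sqrt{s\tau}\,(1/k+1/n)^{1/2}. \tag{4.9}$$
This is $o(s)$, because $\tau/s=O(r)$ and $r=o(\min(k,n))$. By Theorem 4.1, $\lambda_1-v^*$ has order $s$, so $N_\eta\le k$ w.h.p.

Case 2: $r$ tends to a positive constant. Let $\omega\to\infty$ slowly. Adjoin independent GOE matrices until there are $\lceil\omega d\rceil$ of them, and let $s',\tau'$ be the parameters of the enlarged family.

Enlargement can only decrease $v^*$ and increase $|g(X)|$. Moreover, (4.3) for the enlarged family applies to the subspace $\mathbb R^d$. Hence (4.9) holds with $s',\tau'$ in place of $s,\tau$, and $\sqrt{s'\tau'}=O(\omega n^{-2/3})$.

On the other hand, Theorem 3.1 applied to the first $\lfloor d/\omega\rfloor$ matrices gives $\lambda_1-v^*\ge c'\omega^{-1}n^{-2/3}$ w.h.p., for a constant $c'>0$. The relative error is therefore $O(\omega^2(1/k+1/n)^{1/2})$. This tends to zero if $\omega$ grows slowly enough. ∎

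## 5. Conclusion

For a fixed random constraint family, a fixed finite grid and exact solutions, the independence of the matrix size reported in [10] holds in the limit. The underlying reduction to a Euclidean projection is valid for $d=o(n^{1/3})$ coefficient matrices. It has no extension to all larger families. In Example 1.3 with GOE data, two exact subproblems suffice for $n\gg d^3$, whereas $\Omega((d^3/n)^{2/15})$ are needed for $\sqrt d\ll n\ll d^3$, whichever rule of Section 2 selects the points.

The threshold and the bound on the sum of the ranks are sharp. The growth exponent of the number of exact subproblems is not determined here. In Example 1.3 it lies between $2/15$ and $1/5$.
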